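# The Integral Basis Method on Padded Tableaux Is Equivalent to Extended Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Integral Basis Method of Haus, Köppe and Weismantel proves optimality without cutting or branching, by replacing tableau columns with sums of columns. We determine the power of this method for 0/1 programs when the augmentation problem is written as a *padded* tableau, in which one variable is repeated $N$ times and the copies are linked by redundant rows. If $N$ and the substitutions may be chosen freely, the method is polynomially equivalent to extended resolution, and hence to Extended Frege. The cheapest substitution already has this power: by itself for systems of clauses, and together with the method's LP bound test for general rows. Branch-and-cut trees with split cuts, polynomial depth and polynomially encoded inequalities are simulated on one padded tableau of polynomial size. We also construct 0/1 programs that the method solves in polynomial time under a fixed deterministic rule, while every branch-and-cut tree with general disjunctions and split cuts has size $2^{L^{\Omega(1)}}$ in the input length $L$. For the method without LP tests and symmetry breaking, a lower bound shows that the copies cannot be dispensed with.

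## 1. Introduction

Since Gomory's first cutting-plane algorithm [Gom58], most exact methods for integer programming have certified optimality by adding inequalities to a linear relaxation or by branching. The length of the shortest such certificate limits every implementation, whatever its selection rules.

For these dual methods, much is known about this length. Cutting-plane proofs are simulated by extended resolution [CCT87] and can require exponential size [Pud97]. Branching on general disjunctions simulates split cuts [BFI+18, BCDJ22] and has been studied in [DT20, FGI+21]. It too needs trees of size $2^{L^{\Omega(1)}}$ on some programs of encoding length $L$ [GP24]. In contrast, no superpolynomial lower bound is known for extended resolution [Tse68], which is polynomially equivalent to Extended Frege [CR79].

The classical primal algorithms [You68, Glo68] also rely on cuts. The Integral Basis Method of Haus, Köppe and Weismantel [HKW03] does not. It removes a non-basic column that violates some relaxation of the tableau, and inserts the irreducible solutions of the relaxation that use this column. Its authors give one example on which it beats pure branch-and-bound and another on which it beats pure cutting planes. Both examples are easy for branch-and-cut. They also raise the question of how the strength of the relaxation trades off against the number of columns, and they suspect that their cheapest substitution is weak.

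We answer these questions for a particular formulation of the augmentation problem. In section 2 we write that problem as a tableau with $N$ copies of one variable. Up to an affine isomorphism, neither the feasible set nor the linear relaxation depends on $N$. After recalling extended resolution in section 3, we prove in section 4 that a refutation of size $s$ can be carried out with $O(s)$ copies and $O(s)$ new columns. Only the cheapest substitution is used, together with the LP bound test if some rows are not clauses. The reason is that a solution can be split into columns in many ways. The order of the substitutions decides which splitting survives, and this is enough to record the value of every gate of a circuit.

Section 5 proves the converse for the whole implementation described in [HKW03]. Its stronger knapsack substitutions and its symmetry breaking therefore gain at most a polynomial factor once copies are freely available. In section 6 we simulate branch-and-cut and separate it from the Integral Basis Method. Section 7 gives a lower bound that relates the number of copies, the strength of the relaxations and the number of columns.

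These are results on the length of proofs, and we make no claim about practical performance. A presolver would delete the copies. Moreover, under a cryptographic assumption, no efficient selection rule always comes close to the shortest run (Corollary 5.3).

We know of no earlier analysis of the Integral Basis Method as a proof system. A combinatorial calculus of the same strength is the Hajós calculus, as shown by Pitassi and Urquhart [PU95]. Simulations that first add harmless variables to the input are familiar in proof complexity [BKS04, PS10]. The closest one is the observation of Buss and Thapen [BT21] that clause-redundancy rules simulate extended resolution when unused variables are supplied. Those rules may discard solutions and so can assign a meaning to a free variable. A column substitution must keep every solution, and our copies have no freedom of their own. The encoding of a wire in section 4 resembles the usual reduction of constraint problems to exact cover.

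## 2. From the Augmentation Problem to a Padded Tableau

Let $x^0$ be a feasible solution of a 0/1 program $\max\{c^\top x : Ax\le b\}$ with integral data. It is optimal if and only if the system $Ax\le b$, $c^\top x\ge c^\top x^0+1$ has no 0/1 solution. Using the *literals* $x_i$ and $\bar x_i=1-x_i$ for $i=1,\dots,n$, we write each row as

$$\sum_\ell a_\ell\,\ell\le\beta,\qquad a_\ell\in\mathbf Z_+ . \tag{2.1}$$

A row with $\beta<0$ settles the question, so we assume $\beta\in\mathbf Z_+$. A *system* $S$ is a finite set of such rows, and $\langle S\rangle$ is its encoding length. A clause $C$ corresponds to the row $\sum_{\ell\in C}\bar\ell\le|C|-1$. We call $S$ *clausal* if all its rows have this form.

**Definition 2.1.** For $N\ge1$, the *padded tableau* $T_N(S)$ has non-negative integer variables $w=(x_1,\bar x_1,\dots,x_n,\bar x_n,z_1,\dots,z_N)$. It maximizes their sum subject to

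$$\text{the rows of }S,\qquad w\le \mathbf 1, \tag{2.2a}$$

$$z_a\le z_b,\qquad z_a+z_b\le z_c+z_d\qquad(a,b,c,d\text{ distinct}), \tag{2.2b}$$

$$z_a\le x_i+\bar x_i,\qquad x_i+\bar x_i\le z_a\qquad(\text{all }a,i). \tag{2.2c}$$

The slack variables are basic. We call the $z_a$ *copies*, the rows (2.2a) *packing rows*, and the others *link rows*.

Here $x_i$ and $\bar x_i$ are separate variables. We identify 0/1 vectors with sets of variables. For an assignment $\alpha\in\{0,1\}^n$, let $w(\alpha)$ consist of the true literals and all copies. The feasible points of $T_N(S)$ are the basic solution $w=0$ and the points $w(\alpha)$ for the solutions $\alpha$ of $S$. Hence the augmenting directions of the tableau correspond to the improvements of $x^0$.

Every column that we generate is a sum of distinct original columns, so it is also a set $t$ of variables. Its entry in a row $\rho(w)\le\beta$ is $\rho(t)$, where link rows are written with $\beta=0$. Its reduced cost is $|t|>0$. The method therefore reports optimality exactly when no non-basic column is left.

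**Definition 2.2.** A *run* starts with all singletons as columns and performs steps of two kinds.

(a) *Expansion.* Choose a column $t$ and a row with $\rho(t)>\beta$. Remove $t$. For every column $u$ with $\rho(u)<0$, add the column $t\cup u$, unless $t\cap u\ne\emptyset$ or $t\cup u$ violates a packing row. The columns $u$ stay.

(b) *LP test.* Remove a column $t$ if there are no real weights $y_u\ge0$ on the current columns such that $y_t\ge1$ and $\sum_u y_u u$ satisfies (2.2).

A run is *complete* if no column remains. Its *size* is the number of columns that ever occur, including the initial ones.

**Remark 2.3.** An expansion is the substitution of [HKW03, Theorem 6.1 and Table 5], with the truncation by non-negative rows from Section 6.3 of that paper. It is also the step of their implementation (Table 16) with the largest *shift* value; see their Remark 6.12. The LP test is the deletion of columns with upper bound below 1 in that implementation.

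The implementation may discard further columns by symmetry breaking. This does not harm our upper bounds. If we skip all steps that address a missing column, then by induction the columns present form a subfamily of those in the original run, and every LP test still succeeds.

## 3. Extended Resolution

A *definition* introduces a new Boolean variable $v=f(u,u')$, where $f$ is any Boolean function of two earlier variables. Its *defining clauses* are the clauses in $v,u,u'$ that it implies.

We translate a system $S$ into a set of clauses $\Psi(S)$. Clausal rows are kept as clauses. For any other row (2.1), take the least $k$ with $2^k>\beta$ and rewrite the row as

$$\sum_\ell a_\ell\,\ell+(2^k-1-\beta)(x_1+\bar x_1)\le 2^k-1. \tag{3.1}$$

Expand the coefficients in binary, so that the left side becomes a sum of terms $2^j\ell$. While two terms $2^j\ell$ and $2^j\ell'$ have the same exponent $j<k$, define a *half adder* $\sigma=\ell\oplus\ell'$, $\kappa=\ell\wedge\ell'$. Replace the two terms by $2^j\sigma+2^{j+1}\kappa$, using

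$$\ell+\ell'=\sigma+2\kappa. \tag{3.2}$$

Each replacement keeps the number of terms and raises one exponent, so the process ends after polynomially many steps. The terms with $j<k$ then sum to at most $2^k-1$. Thus the row holds if and only if all literals in terms with $j\ge k$ are false. We call these the *overflow literals*. We put their negations, as unit clauses, and the defining clauses of the half adders into $\Psi(S)$.

To treat branch-and-cut economically, we allow case distinctions in refutations.

**Definition 3.1.** A *branching refutation* of $\Psi$ is a rooted tree. Each node carries one of the following instructions, which may refer only to $\Psi$ and to the ancestors of the node.

(a) *Define* a new variable.

(b) *Branch* on a variable not yet branched on. The node has one child for each value.

(c) *Derive* a clause of $\Psi$, a defining clause, the resolvent of two derived clauses, or the unit clause expressing the outcome of a branching.

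Only branching nodes have more than one child, and every leaf derives the empty clause. A refutation without branching is an *extended resolution refutation*.

The weight of a node is one plus the number of literals in its clause, if it has one. Let $|\Psi|$ count the variables and literal occurrences of $\Psi$. The *size* $s$ of a refutation is $|\Psi|$ plus the total weight. Its *height* $h$ is $|\Psi|$ plus the largest weight of a path from the root. If there are $\lambda$ leaves, then $\max\{h,\lambda\}\le s\le h\lambda$.

We use the following standard theorem; see [Coo75] and [Kra95, Chapter 9]. The theory $S^1_2$ proves the usual rules for finite sums of integers, and it has induction of polynomial length for polynomial-time predicates.

**Theorem 3.2 (Cook).** *Let $Q(\Psi,\pi)$ be a polynomial-time predicate. Suppose $S^1_2$ proves that $Q(\Psi,\pi)$ implies that no assignment satisfies $\Psi$. Then an extended resolution refutation of $\Psi$ can be computed in polynomial time from any pair satisfying $Q(\Psi,\pi)$.*

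## 4. Simulating Refutations by Column Substitutions

### 4.1. Networks

A *gate* is a decision tree on Boolean variables that queries no variable twice on a path. It has at most two *output* variables, whose values are specified at each leaf. The *assignment* of a leaf consists of the answers leading to it and of its output values.

A *network* is a sequence of gates with distinct new output variables. Each gate queries only $x_1,\dots,x_n$ and outputs of earlier gates.

We view a network as an acyclic graph. Its nodes are the gates and one *hub* for each Boolean variable. A *wire* leads from a hub to each gate that queries its variable, and from a gate to the hubs of its outputs. We reserve distinct copies as follows: a *token* $z_g$ for each node $g$, and two *flags* $e^0,e^1$ for each wire $e$.

Table 1 turns a network into columns. On each wire, the writer takes away the flag of the wrong value, which leaves the right one for the reader.

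**Table 1.** Procedure that builds a network

> **for** each node $g$, in topological order, starting from the column $\{z_g\}$ **do**
>
> 1. If $g$ is the hub of $x_i$, expand by the row $z_g\le x_i+\bar x_i$.
> 2. If $g$ is another hub, *read* its incoming wire.
> 3. If $g$ is a gate, follow its decision tree from the root. At each query, *read* the corresponding wire in the column that belongs to this tree node.
> 4. In each resulting column, *write* the value of the hub, or of the appropriate output, on every outgoing wire.
>
> To *read* a wire $e$ from $f$ to $g$, expand by the row $z_f+z_g\le e^0+e^1$. The new column containing $e^\varepsilon$ stands for the answer $\varepsilon$.
>
> To *write* $\varepsilon$ on a wire $e$, expand by the row $z_g\le e^{1-\varepsilon}$.

**Lemma 4.1.** *After the procedure of Table 1, the columns are the singletons that are not tokens, one column for each value of each hub, and one column for each leaf of each gate. We call the latter two kinds the* states *of their nodes. A state of $g$ consists of*

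- *the token $z_g$,*
- *the flag $e^\varepsilon$ of each wire on which it has read $\varepsilon$,*
- *the flag $e^{1-\varepsilon}$ of each wire on which it has written $\varepsilon$,*
- *the true literal, if $g$ is the hub of some $x_i$.*

*The number of new columns is linear in the total number of hubs, wires and decision-tree nodes.*

If a single literal violates a row of $S$, the corresponding hub state is discarded. This only omits columns in what follows, and we do not mention it again.

*Proof.* Suppose the description holds for the nodes before $g$. Let $t\ni z_g$ be the column to be expanded. In every case the row has value 1 on $t$, and only columns without $z_g$ can be joined to $t$.

In step 1, the only such columns that contain $x_i$ or $\bar x_i$ are the two singletons.

When a wire $e$ from $f$ is read, the columns without $z_g$ that contain a flag of $e$ are the two singletons and the states of $f$. Each state of $f$ contains $z_f$ and exactly one flag of $e$, so its entry in the row is 0. Hence $t$ is replaced by $t\cup\{e^0\}$ and $t\cup\{e^1\}$.

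When $e$ is written, its reader has not yet been processed. The only column with a negative entry is then $\{e^{1-\varepsilon}\}$.

Each expansion creates at most two columns, which gives the count. □

Let $H_v(\varepsilon)$ be the state of the hub of $v$ with value $\varepsilon$. States of different hubs are disjoint. By Lemma 4.1,

$$\text{a gate state meets }H_v(\varepsilon)\iff\text{its assignment gives }v\text{ the value }1-\varepsilon. \tag{4.1}$$

**Example 4.2.** Let a gate $g$ query $x_1$ through a wire $e$ from the hub $f$. The states are

$$\{z_f,x_1,e^0\},\quad\{z_f,\bar x_1,e^1\},\quad\{z_g,e^0\},\quad\{z_g,e^1\}.$$

A partition of $w(\alpha)$ into columns uses $\{z_g,e^1\}$ if and only if $\alpha_1=1$. This column records the value of $x_1$ without containing a literal. Consequently the number of states does not multiply along a chain of gates.

### 4.2. Removing States

Suppose the columns are those of Lemma 4.1, except that some gate states have been removed. Fix a gate $g$. We call a partial assignment $\gamma$ *excluded* if its true literals violate a row of $S$, or if it contradicts the assignment of every remaining state of some gate $g'\ne g$.

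**Lemma 4.3.** *Let $t$ be a state of $g$ with assignment $\alpha$. Suppose there is a decision tree $D$ on variables not assigned by $\alpha$ such that, at every leaf, the resulting extension of $\alpha$ is excluded. Then $t$ can be removed by expansions that create at most $|\alpha|+|D|$ columns, where $|D|$ is the number of nodes. All of these disappear again, and no other column changes.*

*Proof.* All temporary columns will contain $z_g$. For a node $f\neq g$, the columns with a negative entry in the row $z_g\le z_f$ are therefore exactly the states of $f$. We call an expansion by this row *joining* $f$.

Starting from $t$, join the hubs of the variables assigned by $\alpha$, one after another. By (4.1), each join yields only the union with the hub state that agrees with $\alpha$. Next follow $D$, joining the hub of the queried variable at each inner node. Each of these joins yields one column for each answer.

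At a leaf with assignment $\gamma$, the column is $t\cup\bigcup_v H_v(\gamma(v))$. If $\gamma$ violates a row of $S$, this column or one of its predecessors has already been discarded. Otherwise join the gate $g'$ that excludes $\gamma$. By (4.1), every remaining state of $g'$ meets the column. Hence the column is removed without replacement. □

**Lemma 4.4.** *Suppose the network begins with the half adders of $\Psi(S)$, each taken as one gate that queries all its input variables and has the outputs $\sigma,\kappa$. Let $t$ be a state of a later gate whose assignment makes an overflow literal true. Then the LP test removes $t$.*

*Proof.* Suppose that $y\ge0$, that $y_t\ge1$, and that $w=\sum_u y_uu$ satisfies (2.2). Since $t$ contains a copy, all copies equal 1 in $w$, and $w_{x_i}+w_{\bar x_i}=1$ for all $i$. The weights of the states of each hub and each half adder thus form a probability distribution. For a literal $\ell$ of $\Psi(S)$, let $p(\ell)$ be the weight of the hub state that makes $\ell$ true.

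For the original literals we have $p(\ell)\le w_\ell$. Equality holds because both sides sum to 1 over $\ell\in\{x_i,\bar x_i\}$.

Consider a wire $e$ leaving one of these nodes. The flag $e^\varepsilon$ lies in the states that read $\varepsilon$ and in those that write $1-\varepsilon$, and its total weight is at most 1. So the weight of reading $\varepsilon$ is at most the weight of writing $\varepsilon$. If every state of the reader reads $e$, the two weights are equal.

Averaging (3.2) over the states of a half adder now gives $p(\ell)+p(\ell')=p(\sigma)+2p(\kappa)$. Hence the value at $p$ of the left side of (3.1) is preserved by every replacement. Initially this value is at most $2^k-1$, because $w$ satisfies (2.1). But $t$ has read that some overflow literal $o$ is true, so $p(o)\ge y_t\ge1$. The final value is therefore at least $2^k$, a contradiction. □

The proof uses only $t$, the half adders and the hubs of the variables of $\Psi(S)$. If these nodes are built first, the test succeeds as soon as $t$ is created. This is the moment at which the implementation of [HKW03] applies it.

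### 4.3. The Simulation

**Theorem 4.5.** *There is an absolute constant $K$ with the following property. Let $\Psi(S)$ have a branching refutation of size $s$ and height $h$ with $\lambda$ leaves, and let $\mu=\min\{h,\lambda\}$. For every $N\ge Kh\mu$, there is a complete run on $T_N(S)$ that creates at most $Ks\mu$ new columns. It can be computed in time polynomial in $N$, $s$ and $\langle S\rangle$. If $S$ is clausal, the run consists of expansions only.*

*In particular, an extended resolution refutation of size $s$ needs only $O(s)$ copies and $O(s)$ new columns.*

*Proof.* Rename the variables so that every definition at depth $j$ introduces the same name $v_j$. The *path assignment* of a node consists of the branching decisions above it.

*The network.* It begins with the half adders. For each depth $j$ in turn, we add up to two gates. Both first query the branching variables, following the refutation from its root until they reach a node $q$ of depth $j$ or an earlier leaf.

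- The *definition gate* is present if some node of depth $j$ is a definition. If $q$ defines $v_j=f(u,u')$, the gate queries $u$ and $u'$, unless they are already known, and outputs $v_j=f(u,u')$. In all other cases it outputs $v_j=0$.
- The *clause gate* has no output. If $q$ derives a clause $C$, the gate continues to query variables of $C$ until $C$ is known to be true or known to be false. In all other cases it stops.

For each node $q$ that derives a clause $C$, there is thus at most one state whose assignment extends the path assignment of $q$ and falsifies $C$. We call it the *false state* of $q$. Finally, we add a gate $g^*$ without queries or outputs. We build this network by Lemma 4.1.

*Removing the false states.* We proceed by increasing depth. Let $t$ be the false state of $q$, with assignment $\alpha$ and clause $C$. The clause cannot express the outcome of a branching, since the path assignment would then satisfy it. Four cases remain.

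1. If $C$ is a clausal row of $S$, then $\alpha$ violates that row, and Lemma 4.3 applies.
2. If $C$ negates an overflow literal, Lemma 4.4 applies. This case does not occur for clausal $S$.
3. Suppose $C$ is a defining clause of $v=f(u,u')$. Query those of $v,u,u'$ that $\alpha$ leaves open. Each resulting assignment $\gamma$ violates the definition. It determines a leaf of the gate with output $v$, and it contradicts the output at that leaf. It contradicts every other leaf in some query. So $\gamma$ is excluded, and Lemma 4.3 applies.
4. Suppose $C$ is a resolvent. Query the resolved variable if it is open. Each resulting assignment $\gamma$ falsifies one of the two premises, derived at an ancestor $q'$, and extends the path assignment of $q'$. In the clause gate at the depth of $q'$, it leads to the false state of $q'$ and contradicts all other states. That false state has already been removed. So $\gamma$ is excluded, and Lemma 4.3 applies.

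*Removing everything else.* Apply Lemma 4.3 to the only state $\{z_{g^*}\}$ of $g^*$, using the decision tree formed by all branchings. Each leaf of this tree gives the path assignment of a node that derives the empty clause. The false state of that node has been removed, so this assignment is excluded.

Now no column contains $z_{g^*}$. The rows $z_a\le z_{g^*}$ and $x_i+\bar x_i\le z_{g^*}$ therefore have no negative entries. Every column violates one of them and is removed without replacement.

*Counting.* There are $O(h)$ hubs and gates. In each gate, the part that follows the branchings has at most $2\lambda$ nodes. The other parts have $O(s)$ nodes in total. All decision trees together thus have $O(h\lambda)$ nodes.

The number of wires is both $O(h\lambda)$ and $O(h^2)$, so $O(h\mu)$ copies suffice. Building the network creates $O(h\lambda)$ columns, and $h\lambda\le s\mu$. A path contains at most $\mu$ branchings, so the false state of a clause $C$ is removed with $O(\mu+|C|)$ columns. These numbers sum to $O(s\mu)$. The last application of Lemma 4.3 creates $O(\lambda)$ columns. □

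## 5. The Converse Simulation

The implementation in [HKW03, Table 16] can do more than a run. It may replace a column $t$ by sums $t+u_1+\dots+u_p$. Their Table 11 finds these by adding columns with negative entries, in a fixed order, until the chosen row holds up to a given *shift*. The implementation also maintains *side constraints* on the current columns, namely inequalities with non-negative coefficients and incompatible pairs (Tables 13–15). These include the symmetry-breaking constraints. Extended resolution captures all of this.

**Theorem 5.1.** *From a complete run on $T_N(S)$, an extended resolution refutation of $\Psi(S)$ can be computed in time polynomial in $\langle S\rangle$ and the size of the run. The same holds for an execution of [HKW03, Table 16] on $T_N(S)$ that stops without augmenting, with its running time in place of the size.*

*Proof.* Let $\pi$ record $S$, the tableau, and all columns and side constraints. It also records all partial sums visited by Table 11 and a dual solution for every LP bound. Let $Q(\Psi,\pi)$ state that $\Psi=\Psi(S)$, that the record obeys the rules, and that no column remains. This is a polynomial-time predicate. We prove that it is sound.

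Suppose an assignment satisfies $\Psi(S)$. Induction along the half adders shows that its restriction $\alpha$ to $x_1,\dots,x_n$ solves $S$. So $w(\alpha)$ satisfies (2.2). After each step we construct a family $Y$ of current columns such that

$$Y\text{ partitions }w(\alpha)\text{ and satisfies all side constraints.} \tag{5.1}$$

Initially $Y$ consists of singletons. The initial side constraints follow from single rows or from the recorded dual solutions, so (5.1) holds.

A column with an LP bound below 1 is not in $Y$, by weak duality. It cannot enter $Y$ later, because columns will enter $Y$ only when they are created. If a column outside $Y$ is substituted, we leave $Y$ unchanged. The new side constraints hold because no new column is used.

Now let $t\in Y$ be substituted using a row $\rho(w)\le\beta$. We have $\rho(t)>\beta$ and $\sum_{u\in Y}\rho(u)\le\beta$. Hence $Y$ has members with negative entries, and $t$ together with all of them satisfies the row. For an expansion, we merge $t$ with the first of them.

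For Table 11, add these members to $t$ in the prescribed order until the shifted row holds. Each partial sum is a subfamily of $Y$ and so satisfies the side constraints. The enumeration therefore visits it. Thus at least one new column is composed of members of $Y$. Among all such new columns, choose the last in the order $\prec$ of Table 15, and put it into $Y$ in place of its constituents.

The old inequalities keep their values, since their coefficients are updated additively. The chosen column is made incompatible with its constituents, with the other new columns, and with columns incompatible with a constituent. None of these is in the new family. A symmetry-breaking constraint forbids the chosen column together with all remaining constituents of a later new column. If it were violated, that later column would also be composed of members of the old family, contrary to our choice. So (5.1) is preserved.

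At the end no column exists, although $w(\alpha)\neq\emptyset$. This is a contradiction.

The families $Y$ are computable in polynomial time from $\pi$ and $\alpha$. Each induction above has polynomial length and concerns a polynomial-time predicate. The individual steps only rearrange and compare finite sums, after clearing denominators in the dual solutions. The argument is therefore a proof in $S^1_2$, and Theorem 3.2 applies. □

Let $\operatorname{ibm}(S)$ be the least size of a complete run on any of the tableaux $T_N(S)$. This quantity also accounts for the padding, since a run has size at least $N$. Let $\operatorname{er}(S)$ be the least size of an extended resolution refutation of $\Psi(S)$. Theorems 4.5 and 5.1 give our main result.

**Theorem 5.2.** *For every system $S$ without a 0/1 solution,*

$$\operatorname{ibm}(S)=O(\operatorname{er}(S))\qquad\text{and}\qquad \operatorname{er}(S)\le(\operatorname{ibm}(S)+\langle S\rangle)^{O(1)}.$$

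*Both translations take polynomial time. For clausal systems, the same bounds hold for runs consisting of expansions only.*

In particular, every execution covered by Theorem 5.1 can be replaced by a run of polynomial size, at the price of polynomially many more copies. On clausal systems this run solves no linear program and breaks no symmetry. Short runs are, however, likely to be hard to find.

**Corollary 5.3.** *Suppose that, for unsatisfiable clausal $S$ and every $N$, some algorithm finds a complete run on $T_N(S)$ in time polynomial in $\langle S\rangle$ and the least size of such a run. Then Blum integers can be factored by circuits of polynomial size.*

*Proof.* Interleave the executions for $N=1,2,4,\dots$, and apply Theorem 5.1 to the first run found. By Theorem 4.5, this produces an extended resolution refutation in time polynomial in the size of the shortest one. Bonet, Pitassi and Raz [BPR00] show that such a proof search yields the stated circuits. □

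## 6. Comparison with Branch-and-Cut

A *branch-and-cut tree* for $S$ starts from the linear relaxation of $S$ in $[0,1]^n$. A node may branch on any disjunction $\pi^\top x\le\pi_0$ or $\pi^\top x\ge\pi_0+1$ with integral data. It may also add a *split cut*, that is, an inequality with integral data that is valid on both sides of such a disjunction. This includes Chvátal–Gomory cuts. The relaxation must be empty at every leaf.

Cuts can be eliminated in a standard way [BFI+18, BCDJ22]. First branch on the cut and its integer negation. Then refute the negation by branching on the disjunction that produced the cut. This changes size and depth by at most a constant factor.

**Theorem 6.1.** *There is a polynomial $p$ with the following property. Let $S$ have a branch-and-cut tree with $M$ nodes and depth at most $D$, in which all cuts and disjunctions have encoding length at most $B$. Let $N=p(\langle S\rangle+D+B)$. Then $T_N(S)$ has a complete run of size at most $MN$.*

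The tableau does not depend on the tree. For polynomial $D$ and $B$ it has polynomial size, even if $M$ is exponential.

*Proof.* Eliminate the cuts. At each branching node, use definitions to build a standard addition-and-comparison circuit for $\pi^\top x\le\pi_0$, and branch on its output.

At each leaf there are Farkas multipliers, of length polynomial in $\langle S\rangle+D+B$, for the relaxation of $S$ and the inequalities on the path. They show that $\Psi(S)$, the defining clauses of the circuits on the path, and the branching outcomes are jointly unsatisfiable. The soundness of this certificate follows from the correctness of binary addition and comparison and from the rules for finite sums. It is therefore provable in $S^1_2$. Theorem 3.2 gives an extended resolution refutation of polynomial size, which we append to the leaf.

The result is a branching refutation with $O(M)$ leaves and height $h$ polynomial in $\langle S\rangle+D+B$. By Theorem 4.5, $O(h^2)$ copies and $O(Mh^2)$ new columns suffice. □

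No simulation exists in the opposite direction, even when the Integral Basis Method is left no choices. The *sweep rule* goes through the rows in their given order. At each row it expands violating columns until there are none.

**Theorem 6.2.** *There is a polynomial-time constructible family of 0/1 tableaux, with matrix entries in $\{-1,0,1,2,3\}$ and unbounded encoding length $L$, such that:*

(a) *the sweep rule proves optimality of the basic solution in polynomial time, using expansions only;*

(b) *every branch-and-cut tree with general disjunctions and split cuts that proves this optimality has $2^{L^{\Omega(1)}}$ nodes.*

*Proof.* Let $S_m$ be the clausal system stating that a graph on $m$ vertices, with edge variables $p_{uv}$, has both a $k$-clique and a $(k-1)$-coloring:

$$\bigvee_v q_{iv},\qquad \bar q_{iv}\vee\bar q_{jv},\qquad \bar q_{iu}\vee\bar q_{jv}\vee p_{uv},\qquad \bigvee_c r_{vc},\qquad \bar r_{uc}\vee\bar r_{vc}\vee\bar p_{uv}.$$

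Here $i\ne j$ range over $1,\dots,k$, the colors $c$ range over $1,\dots,k-1$, and $u\ne v$ are vertices.

By the interpolation theorem of Gläser and Pfetsch [GP24], a branch-and-bound tree with general disjunctions for $S_m$ yields a monotone real circuit that separates graphs with a $k$-clique from $(k-1)$-colorable graphs. The size of the circuit is quasi-polynomial in $m$ and the size of the tree. For a suitable explicit $k=k(m)$, such circuits have size $2^{m^{\Omega(1)}}$ [Pud97]. Hence every branch-and-cut tree for $S_m$ has $2^{m^{\Omega(1)}}$ nodes.

On the other hand, define $y_{ic}=\bigvee_v(q_{iv}\wedge r_{vc})$. Resolution derives the pigeonhole clauses $\bigvee_c y_{ic}$ and $\bar y_{ic}\vee\bar y_{jc}$ in polynomially many steps. Cook's construction [Coo76] refutes them in extended resolution in polynomial size. So Theorem 4.5 gives, in polynomial time, a complete run of expansions on $T_N(S_m)$ with $N=m^{O(1)}$.

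We now force the sweep rule to follow this run. Consider the steps up to the moment at which no column contains $z_{g^*}$. For each such step, which expands a column $t$ by a link row $\rho(w)\le0$, add the row

$$\rho(w)+2\sum_{j\in t}w_j\le2|t|. \tag{6.1}$$

It is a non-negative combination of existing rows, so the linear relaxation is unchanged. List the rows (6.1) first, in the order of the run. Follow them by the rows $z_a\le z_{g^*}$ and $x_i+\bar x_i\le z_{g^*}$, and then by all other rows.

Since $\rho\le2$ on 0/1 vectors, a column that violates (6.1) must contain $t$. We claim that no other current column contains $t$.

- While a node is being built, any two columns containing its token have read opposite values somewhere. Neither contains the other. The same holds for two finished states of a gate.
- In Lemma 4.3, no temporary column exists when the state itself is expanded. Later, a temporary column contains a hub token and a gate token, so it lies in no state.
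- Two coexisting temporary columns contain opposite states of some hub. Each of them lacks the flag or literal read by the other's hub state, because Lemma 4.3 is applied only to gates without outputs.

This proves the claim. As $\rho(t)=1$, the column $t$ is the only one that violates (6.1). On columns disjoint from $t$, the rows (6.1) and $\rho$ have the same entries, so the expansion is the same as in the run. The new columns satisfy (6.1), since $\rho(t\cup u)\le0$. Thus the sweep rule reproduces the run, which proves (a).

For (b), each leaf of an optimality proof has an empty relaxation or an LP value below 1. On the face $z_1=\dots=z_N=1$ the objective is at least 1. This face is the linear relaxation of $S_m$ under the integral substitution $\bar x_i=1-x_i$. Restricting the tree to it gives a branch-and-cut tree for $S_m$. Since $L=m^{O(1)}$, the bound follows. □

## 7. The Trade-Off Between Copies, Relaxations and Columns

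It remains to ask whether stronger relaxations can take the place of the copies. We allow steps of [HKW03, Table 4] with many rows at once.

**Definition 7.1.** A *$k$-substitution* uses a relaxation consisting of all packing rows, any of the rows (2.2b), and any of the rows (2.2c) for at most $k$ indices $i$. It replaces a column $t$ that violates the relaxation by all irreducible solutions of the relaxation, in the current columns, that use $t$.

Let $\operatorname{tree}(S)$ be the least number of leaves of a decision tree on $x_1,\dots,x_n$ in which the true literals at each leaf violate a row of $S$. For clausal $S$, this is the least number of leaves of a tree-like resolution refutation.

**Theorem 7.2.** *Let $k\ge1$. Suppose a sequence of expansions and $k$-substitutions removes all columns of $T_N(S)$, and let $R$ be the number of columns that ever occur. Then*

$$2^k R^{N+1}\ge\operatorname{tree}(S).$$

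*Proof.* For any assignment $\alpha$, the set $w(\alpha)$ satisfies all link rows. We follow a partition $Y$ of $w(\alpha)$ into current columns, starting with singletons. When a step removes some $t\in Y$, we choose a subfamily $Z\subseteq Y$ containing $t$ as follows.

- If $t$ violates a packing row, let $Z=\{t\}$. In this case $t$ is a single literal.
- Otherwise, for an expansion by a link row $\rho$, let $Z=\{t,u\}$ with $u\in Y$ and $\rho(u)<0$.
- Otherwise, for a $k$-substitution, let $Z$ be inclusion-minimal among the subfamilies that contain $t$ and satisfy the link rows of the relaxation.

If the union of $Z$ violates a row of $S$, we stop. If not, it is one of the new columns. In the third case this holds because a decomposition of $Z$ would give a smaller solution containing $t$. We then merge $Z$ into one part. Since all columns eventually disappear, we stop for every $\alpha$.

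Call a part *large* if it contains a copy. A column without copies can violate only link rows of the form $x_i+\bar x_i\le z_a$, and only large parts have negative entries in these. So every merge involves a large part. Hence $Y$ always consists of at most $N$ large parts and of single literals.

The single literals in $Z$ involve at most $k$ indices. Moreover, $x_i$ and $\bar x_i$ have equal coefficients in every link row. Given that $t\in Y$, we can therefore choose the large parts and the indices that make up $Z$ as a function of the step and the current large parts alone.

This process is a decision tree. It queries $x_i$, unless its value is already known, in two situations: when a step removes the singleton $\{x_i\}$ or $\{\bar x_i\}$, and when the index $i$ is chosen for $Z$. At a leaf, let $U$ be the set of literals in the large parts and in the final $Z$. These literals have been queried, and they violate a row of $S$.

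Different leaves have different sets $U$. To see this, consider the query at which their paths part. In the first situation, the removed literal enters $U$ on one side and is false on the other. In the second situation, opposite literals enter $U$.

Finally, $U$ is determined by the last step, the large parts before it, and the values of at most $k$ further variables. There are at most $R$ steps and at most $R^N$ choices of large parts. So the tree has at most $2^kR^{N+1}$ leaves. □

**Example 7.3.** Ben-Sasson, Impagliazzo and Wigderson [BIW04] construct clausal systems of size $\Theta(n)$ with $\operatorname{tree}(S)=2^{\Omega(n/\log n)}$. These have resolution refutations consisting of $O(n)$ clauses of bounded width. By Theorem 4.5, $O(n)$ copies and $O(n)$ expansions suffice.

Now let $k\le\varepsilon n/\log n$ for a small constant $\varepsilon>0$. By Theorem 7.2, expansions and $k$-substitutions need

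$$2^{\Omega(n/(N\log n))}$$

columns. With a single copy, even these very strong relaxations do not give a short proof. A polynomial number of columns requires $N=\Omega(n/\log^2n)$. For runs without LP tests, the linear number of copies in Theorem 4.5 is thus best possible up to a factor $O(\log^2 s)$.

We do not know whether Theorem 7.2 extends to runs with LP tests. Nor do we know whether a number of copies polynomial in $\langle S\rangle$ suffices to simulate all extended resolution refutations, as it does for the trees of polynomial depth and encoding length in Theorem 6.1.
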